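# The Sharp Spacing Exponent for Gaussian Noise with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound all spacings of a centered Gaussian vector whose variances are at most one and whose covariance is otherwise arbitrary. Let $X^*$ be its maximum and fix $\delta>0$. With probability at least $1-C\exp(-cs^{2/3})$, every level $x\in[0,X^*]$ with $X^{*2}-x^2\ge s^2$ lies within $\exp\{-(1-\delta)(X^{*2}-x^2)/2\}/X^*$ of some coordinate. The constants depend only on $\delta$. White noise attains the exponent and shows that $\delta$ cannot be zero. For unit variances and a diverging expected maximum, the largest spacing of the two-sided p-values and the smallest p-value therefore have the same logarithmic asymptotics, whatever the correlations. We also find the sharp worst-case covering exponent for any fixed number of independent channels. This is a form of Dvoretzky's theorem without convexity. As an application, we bound the false alarm probability of spacing-based model order selection in Gaussian noise without stationarity, mixing or an extreme value limit. The constants are not explicit.

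**Keywords:** Gaussian width; maximal spacing; model order selection; random projection; value clustering.

**MSC 2020:** 60G15, 60G70, 62G30.

## 1. Introduction

This paper asks how large a gap can occur between the values of correlated Gaussian noise. Many rules for model order selection read a gap in the ordered data as the boundary between signal and noise (Burridge and Taylor, 2006; Onatski, 2010). The dithered differential step-down thresholding (DSDT) algorithm of Kharin (2026) makes this explicit: its false alarm probability is bounded through the gap between the two largest noise values. Kharin shows that this gap vanishes under conditions that include stationarity, mixing, an extremal index and a domain of attraction.

We show that Gaussian noise needs none of these conditions, and that its values cluster at every level. For $n$ independent standard normal variables, $X^{*2}\approx2\ln n$, and the spacings at level $x$ are about $\exp\{-(X^{*2}-x^2)/2\}$. This expression does not mention $n$. Our main result, Theorem 3, says that it is an upper bound for every covariance matrix with diagonal at most one, up to a factor $1-\delta$ in the exponent. The bound holds at all levels simultaneously, from zero to within $O(1/X^*)$ of the maximum.

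We now describe earlier work. Maximal spacings of independent samples are understood very precisely (Devroye, 1982; Deheuvels, 1984, 1986). For general Gaussian fields, Chatterjee (2014) and Ding, Eldan and Zhai (2015) find many near-maximal values under superconcentration. Shen (2026) bounds the probability that the top gaps are small, which is the opposite question to ours. Lueker (1998) proves that random subset sums are exponentially dense, using the product structure of the cube. Alon et al. (1999) prove a covering theorem for random linear images of arbitrary sets over $\mathbb F_2$; Theorem 1 below can be viewed as a real analogue.

The closest general tool that we know is the inequality of Neeman (2014). For unit variances and nonnegative correlations, it shows that a fixed interval of Gaussian measure $1-\Phi(a)$ is empty with probability at most $\Pr(X^*\le a)$. With $w=\mathbb EX^*>a$, this is at most $e^{-(w-a)^2/2}$. A union bound over $e^{a^2/2}$ intervals then requires $a<w/2$, which gives a quarter of the correct exponent. We allow correlations of both signs and reach the full exponent. To do so, we follow each interval through many blocks of scales and show that only a bounded number of blocks can behave badly.

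The contributions are: (i) a covering theorem for Gaussian projections of separated sets; (ii) a bound on all spacings, with the sharp exponent, under arbitrary covariance; (iii) a logarithmic maximal spacing law for correlated two-sided Gaussian p-values; (iv) the sharp covering exponent for a fixed number of channels; and (v) consequences for model order selection.

## 2. Problem Formulation

### 2.1 Noise model

Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with $\operatorname{Var}X_i\le1$. The covariance may be singular. We write $X_i=\langle g,v_i\rangle$, where $g$ is standard Gaussian in $\mathbb R^d$ and $|v_i|\le1$. Set
$$X^*=\max_iX_i,\qquad w=\mathbb EX^*.$$

The proofs also involve offsets and a fixed number $k\ge1$ of channels. A *family* is a finite collection $(a_i,v_i)_{i\in I}$ with $a_i\in\mathbb R^k$, $v_i\in\mathbb R^d$ and $|v_i|\le1$. Its *values* and its *width* are
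$$Y_i=a_i+\Gamma v_i,\qquad w(I)=\mathbb E\max_{i\in I}\langle g,v_i\rangle,$$
where $\Gamma$ is a $k\times d$ matrix of independent standard normal entries. A family is *$2\eta$-separated* if $|v_i-v_j|\ge2\eta$ for $i\ne j$. Matrices carry the Hilbert–Schmidt norm. No constant below depends on $n$, $d$ or the vectors $v_i$.

### 2.2 Standard facts

We use Gaussian concentration throughout (Boucheron, Lugosi and Massart, 2013, Chapter 5). If $f$ is 1-Lipschitz, then $\mathbb Ee^{s(f(g)-\mathbb Ef(g))}\le e^{s^2/2}$ for all real $s$. Hence each one-sided deviation by $t$ has probability at most $e^{-t^2/2}$. It also follows that
$$w(I_1\cup\dots\cup I_N)\le\max_jw(I_j)+\sqrt{2\ln N}.\tag{1}$$

Let $F(g)=\max_i\langle g,v_i\rangle$ and $g_\varphi=g\cos\varphi+g'\sin\varphi$, where $g'$ is an independent copy of $g$. For $\varphi>0$,
$$\Pr\big(|F(g_\varphi)-F(g)|>t\varphi\big)\le2e^{-t^2/2}.\tag{2}$$
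This is the argument of Maurey and Pisier (Pisier, 1986). The difference equals $\int_0^\varphi\langle v_{i(u)},\dot g_u\rangle\,du$, where $i(u)$ is a maximizer for $g_u$. Since $\dot g_u$ is standard Gaussian and independent of $g_u$, Jensen's inequality bounds the moment generating function of the difference by $e^{s^2\varphi^2/2}$.

## 3. Preliminary Results

### 3.1 A supermartingale bound

The first lemma shows that the projection of a sub-Gaussian measure rarely gives too little mass to a small ball. Its monotonicity argument is in the spirit of heat flow proofs of reverse hypercontractivity.

**Lemma 1.** Let $0<\kappa\le1/2$, $0<\ell\le1$, $\eta,\lambda>0$ and $q=\kappa\eta^2\lambda/8$. Let $\mu$ be a finitely supported probability measure on pairs $(a,u)\in\mathbb R^k\times\mathbb R^d$ with $|a|\le D$, $|u|\ge\eta$ and
$$\int e^{\langle z,u\rangle}d\mu\le2e^{|z|^2/(2\lambda)}\quad\text{for all }z\in\mathbb R^d.$$
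Put
$$Z=\int\exp\Big(-\frac{|a+\Gamma u|^2}{2\ell^2|u|^2}\Big)d\mu,\qquad h_0=\frac{D^2}{\eta^2}+\frac{k\ln(1/\ell)}{1-\kappa}+k+2.$$
Then $\Pr(Z\le e^{-h})\le(h_0/h)^q$ whenever $h_0\le h\le q$.

*Proof.* Let $B_t$ be a $k\times d$ matrix Brownian motion with $B_1=\Gamma$. Define
$$\sigma_t^2=\ell^2+(1-\kappa)(1-t),\qquad y_t=\frac{a+B_tu}{\sigma_t|u|},\qquad Z_t=\int e^{-|y_t|^2/2}d\mu,$$
$$H_t=2-\ln Z_t+\frac{k}{1-\kappa}\ln\frac{\sigma_t}{\ell}.$$
Then $H_t\ge2-\ln Z_t\ge2$ and $H_1=2-\ln Z$. Since $1/2\le\sigma_0^2\le2$, we have $H_0\le h_0$.

Let $\mu_t=Z_t^{-1}e^{-|y_t|^2/2}\mu$, and put
$$S_t=\int|y_t|^2d\mu_t,\qquad b_t=\int\frac{y_tu^{\mathsf T}}{|u|}\,d\mu_t.$$
We have $dy_t=dB_t\,u/(\sigma_t|u|)+(1-\kappa)y_t\,dt/(2\sigma_t^2)$. Itô's formula gives
$$\frac{dZ_t}{Z_t}=-\frac{\langle b_t,dB_t\rangle}{\sigma_t}+\frac{\kappa S_t-k}{2\sigma_t^2}dt,\qquad dH_t=\frac{\langle b_t,dB_t\rangle}{\sigma_t}+\frac{|b_t|^2-\kappa S_t}{2\sigma_t^2}dt.$$
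The drift of $H_t^q$ is therefore
$$\frac{qH_t^{q-1}}{2\sigma_t^2}\Big(|b_t|^2\,\frac{H_t+q-1}{H_t}-\kappa S_t\Big).\tag{3}$$

For a unit vector $z$ and a standard normal $\xi$,
$$\int e^{\lambda\langle z,u\rangle^2/4}d\mu=\mathbb E\int e^{\xi\sqrt{\lambda/2}\,\langle z,u\rangle}d\mu\le2\,\mathbb Ee^{\xi^2/4}=2\sqrt2.$$
Since $\mu_t\le\mu/Z_t$, Jensen's inequality yields
$$\frac\lambda4\int\langle z,u\rangle^2d\mu_t\le\ln\frac{2\sqrt2}{Z_t}\le H_t.$$
Applying the Cauchy–Schwarz inequality to each row of $b_t$, we get $|b_t|^2\le4H_tS_t/(\eta^2\lambda)$. Thus (3) is nonpositive while $H_t\le q$.

It follows that $H_t^q$, stopped when $H_t$ first reaches $h$, is a bounded supermartingale. The level $h$ is reached on the event $\{Z\le e^{-h}\}$, and Markov's inequality completes the proof. $\square$

### 3.2 Regular measures

In this subsection and in Theorem 1, we fix $k$, $\varepsilon\in(0,1/4)$ and $\eta\in(0,1)$. For a large parameter $\Lambda$, set
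$$\lambda=\varepsilon\Lambda,\quad A=\Lambda^{1/3},\quad Q=\Lambda^{1/2},\quad m=\lceil\Lambda^{3/4}\rceil,\quad L=2m\ln\Lambda,\quad\rho=e^{-L}.$$
Note that $A^2+Q=o(L)$ and $L=o(\Lambda)$. A *rate* is a function $\gamma:(1,\infty)\to(0,\infty)$ that depends only on $k,\varepsilon,\eta$ and satisfies $\gamma(\theta)\to\infty$ as $\theta\to\infty$.

A probability measure $\mu$ on a family is *regular* if there is a center $\bar v$ with $|\bar v|\le1$ such that
$$\int e^{\langle z,v-\bar v\rangle}d\mu\le e^{|z|^2/(2\lambda)}\ \text{ for all }z,\qquad\mu(|v-\bar v|<\eta)\le\tfrac12.\tag{4}$$

We produce regular measures by a Gaussian tilt. Such tilts are familiar from stochastic localization (Eldan, 2013).

**Lemma 2.** Let $\pi$ be a measure on a $2\eta$-separated family, with all atoms at most one and total mass $|\pi|\ge2e^{\lambda/2}$. Then there is a regular measure $\mu\le e^{\lambda/2}\pi/|\pi|$.

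*Proof.* Let $\bar v$ maximize $\Psi(y)=\int e^{-\lambda|v-y|^2/2}d\pi$, and put $\mu=e^{-\lambda|v-\bar v|^2/2}\pi/\Psi(\bar v)$. Since $\nabla\Psi(\bar v)=0$, the point $\bar v$ is the mean of $v$ under $\mu$, so $|\bar v|\le1$. Completing the square gives
$$\int e^{\langle z,v-\bar v\rangle}d\mu=e^{|z|^2/(2\lambda)}\frac{\Psi(\bar v+z/\lambda)}{\Psi(\bar v)}\le e^{|z|^2/(2\lambda)}.$$
Also $\Psi(\bar v)\ge\Psi(0)\ge e^{-\lambda/2}|\pi|$, which gives the bound on $\mu$. In particular, the atoms of $\mu$ are at most $1/2$. An open ball of radius $\eta$ contains at most one $v_i$, so (4) holds. $\square$

**Lemma 3.** There is a rate $\gamma_1$ with the following property. Fix $\theta>1$ and let $\Lambda$ be sufficiently large. If $\mu$ is regular and $|a|\le A$ on its support, then with probability at least $1-e^{-\gamma_1(\theta)\Lambda}$,

(a) $\mu\big(|\Gamma(v-\bar v)|>A\big)\le e^{-2Q}$;

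(b) $\mu\big(|a+\Gamma(v-\bar v)-x|\le\rho/2\big)\ge\rho^{k\theta}$ for all $|x|\le2A$.

*Proof.* (a) Let $p=2Q$, and let $f(\Gamma)$ be the $L^p(\mu)$ norm of $|\Gamma(v-\bar v)|$. Then $\mathbb Ef\le C\sqrt p=o(A)$. By (4), the seminorm $f$ has Lipschitz constant at most $C\sqrt{p/\lambda}$. Hence
$$\Pr(f>A/e)\le\exp(-cA^2\lambda/p)=\exp(-c'\Lambda^{7/6}).$$
When $f\le A/e$, Markov's inequality gives (a).

(b) Condition $\mu$ on $|v-\bar v|\ge\eta$. For a fixed $|x|\le2A$, apply Lemma 1 to the pairs $(a-x,v-\bar v)$ with
$$D=3A,\qquad\ell=\frac{\rho}{4\Lambda},\qquad\kappa=\min\big(\tfrac12,1-\theta^{-1/3}\big),\qquad h=\theta^{2/3}kL.$$
Here $h_0\le(\theta^{1/3}+o(1))kL$ and $h\le q=\kappa\eta^2\varepsilon\Lambda/8$. Thus $Z>e^{-h}$ except with probability $(\theta^{-1/3}+o(1))^q$.

Since $|v-\bar v|\le2$, the pairs with $|a+\Gamma(v-\bar v)-x|>\rho/4$ contribute at most $e^{-\Lambda^2/8}$ to $Z$. The other pairs therefore have $\mu$-mass at least $(e^{-h}-e^{-\Lambda^2/8})/2\ge\rho^{k\theta}$.

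Finally, take a union bound over a $\rho/4$-net of the ball $|x|\le2A$, which has $e^{o(\Lambda)}$ points. The rate $\gamma_1(\theta)=\kappa\eta^2\varepsilon\ln\theta/25$ suffices. $\square$

The next lemma transfers a lower bound on counts from scale $1$ to scale $\rho$. It assumes no regularity.

**Lemma 4.** There is a rate $\gamma$ with the following property. Fix $\theta>1$ and let $\Lambda$ be sufficiently large. Consider a $2\eta$-separated family with $|I|\ge e^\lambda$ and $|a_i|\le4\Lambda$, and let $N(r)=\#\{i:|Y_i|\le r\}$. Then
$$\Pr\big(N(1)\ge e^{-Q}|I|,\ \ N(\rho/2)<\rho^{k\theta}|I|\big)\le e^{-\gamma(\theta)\Lambda}.\tag{5}$$

*Proof.* Partition the ball $|a|\le4\Lambda$ into $O(\Lambda^k)$ cells of diameter at most one. For each cell, start with the counting measure on the indices whose offsets lie in it. While its mass is at least $2e^{\lambda/2}$, take the regular measure of Lemma 2 and subtract the largest multiple that leaves a nonnegative measure. Each subtraction removes an atom, so the procedure stops.

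The counting measure on $I$ is now written as $\sum_\omega\pi_\omega\mu^\omega$ plus a remainder. The remainder has mass $O(\Lambda^ke^{\lambda/2})\le e^{-2Q}|I|$. Each piece $\mu^\omega$ is regular with a center $\bar v^\omega$, and its offsets are within distance one of a point $a^\omega$. The decomposition does not depend on $\Gamma$.

Call a piece *faulty* if the conclusion of Lemma 3 fails for it, with offsets $a-a^\omega$ and parameter $\sqrt\theta$. By Markov's inequality, the faulty pieces have total weight at most $e^{-2Q}|I|$, except with probability $\exp\{2Q-\gamma_1(\sqrt\theta)\Lambda\}$.

Suppose that this bound holds and that $N(1)\ge e^{-Q}|I|$. Call a piece *near* if it is not faulty and its support contains an index $i$ with $|Y_i|\le1$ and $|\Gamma(v_i-\bar v^\omega)|\le A$. By Lemma 3(a), the pieces that are neither faulty nor near contribute at most $e^{-2Q}|I|$ to $N(1)$. Hence the near pieces have total weight at least
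$$(e^{-Q}-3e^{-2Q})|I|\ge e^{-2Q}|I|.$$

For a near piece, the point $x=-a^\omega-\Gamma\bar v^\omega$ satisfies $|x|\le A+2\le2A$. Lemma 3(b) at this point gives $\mu^\omega(|Y|\le\rho/2)\ge\rho^{k\sqrt\theta}$. Summing over the near pieces, we obtain
$$N(\rho/2)\ge e^{-2Q}\rho^{k\sqrt\theta}|I|\ge\rho^{k\theta}|I|.$$
We may take $\gamma(\theta)=\gamma_1(\sqrt\theta)/2$. $\square$

### 3.3 Level sets

The indices whose values lie near the level $w\cos\varphi$ keep a width of about $w\sin\varphi$. The proof follows the maximizer of a perturbed field, a device used by Chatterjee (2014) and by Ding, Eldan and Zhai (2015).

**Lemma 5.** Let $e\in\mathbb R^k$ be a unit vector, $g=\Gamma^{\mathsf T}e$, $0<\varphi\le\pi/2$ and $t\ge1$. With $F(g)=\max_{i\in I}\langle g,v_i\rangle$, define
$$I'=\big\{i\in I:\ |\langle g,v_i\rangle-F(g)\cos\varphi|\le2t\varphi,\ \ |\Gamma v_i-\langle g,v_i\rangle e|\le t+\sqrt k\big\}.$$
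With probability at least $1-12\exp(-t^2/2)$, the set $I'$ is nonempty and $w(I')\ge w(I)\sin\varphi-4t$. Here $w(I')$ is computed with $I'$ held fixed.

*Proof.* Take a standard Gaussian vector $g'$ independent of $\Gamma$. The vectors $\zeta=g\cos\varphi+g'\sin\varphi$ and $\zeta'=-g\sin\varphi+g'\cos\varphi$ and the matrix $\Gamma-eg^{\mathsf T}$ are independent. Let $i$ maximize $\langle\zeta,v_i\rangle$. By concentration and (2), except with probability $6\exp(-t^2/2)$,
$$F(\zeta)\ge w(I)-t,\quad|F(\zeta)-F(g)|\le t\varphi,\quad|\langle\zeta',v_i\rangle|\le t,\quad|(\Gamma-eg^{\mathsf T})v_i|\le t+\sqrt k.$$
Since $g=\zeta\cos\varphi-\zeta'\sin\varphi$ and $g'=\zeta\sin\varphi+\zeta'\cos\varphi$, these inequalities imply $i\in I'$ and $\langle g',v_i\rangle\ge w(I)\sin\varphi-2t$.

By Markov's inequality, for $\Gamma$ outside a set of probability $12\exp(-t^2/2)$,
$$\Pr\Big(\max_{i\in I'}\langle g',v_i\rangle\ge w(I)\sin\varphi-2t\ \Big|\ \Gamma\Big)\ge\tfrac12.$$
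If $w(I')<w(I)\sin\varphi-4t$, concentration would bound this probability by $\exp(-2t^2)<1/2$. $\square$

## 4. Covering Analysis

We first show that $N$ separated points cover a central ball with the same exponent as $N$ independent points.

**Theorem 1.** Fix $k$, $\varepsilon\in(0,1/4)$ and $\eta\in(0,1)$. Let $N$ be sufficiently large and $A=(\ln N)^{1/3}$. Consider a $2\eta$-separated family of size $N$ with $|a_i|\le A$. With probability at least $1-e^{-A^2/4}$,
$$\sup_{|x|\le A}\ \min_i|Y_i-x|\le N^{-(1-4\varepsilon)/k}.$$

*Proof.* Use the parameters of Section 3.2 with $\Lambda=\ln N$. Let $B_t$ be a matrix Brownian motion with $B_1=\Gamma$. Put
$$r_j=\Lambda^{-2j},\qquad t_j=1-r_j^2,\qquad Y_i^j=a_i+B_{t_j}v_i,$$
so that $r_{j+m}=\rho r_j$. Except with probability $e^{-\Lambda^2/3}$,
$$|Y_i-Y_i^j|\le\Lambda r_j\quad\text{for all }i\text{ and all }j\le2\Lambda.\tag{6}$$
Fix a $1/N$-net of the ball $|x|\le A$ with at most $N^{2k}$ points. For $x$ in the net, let $N_j=\#\{i:|Y_i-x|\le r_j\}$. This sequence is nonincreasing in $j$.

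*Step 1: the initial count.* Apply Lemma 2 to the counting measure, and then Lemma 3(b) with $\theta=2$. The center satisfies $|\Gamma\bar v|\le A$ except with probability $e^{-A^2/3}$. Using Lemma 3(b) at $x-\Gamma\bar v$, we get, for all net points,
$$N_m\ge Ne^{-\lambda/2}\rho^{2k}\ge Ne^{-\lambda}.\tag{7}$$

*Step 2: few scales are bad.* For $1\le j\le\Lambda$, let
$$I_j=\{i:|Y_i^j-x|\le2\Lambda r_j\},\qquad s_j=(t_{j+m+1}-t_j)^{1/2}\in[r_j/2,r_j].$$
Given the Brownian path up to time $t_j$, the variables $(Y_i^{j+m+1}-x)/s_j$, $i\in I_j$, are the values of a separated family with offsets of norm at most $4\Lambda$. Call $j$ *$\theta$-bad* if $|I_j|\ge e^\lambda$ and the event in (5) occurs for this family. This event is determined by time $t_{j+m+1}$. Its conditional probability given the path up to $t_j$ is at most $e^{-\gamma(\theta)\Lambda}$.

Choose constants $\Theta>1$ and $J_0\in\mathbb N$ with $\gamma(\Theta)\ge2k+2$ and $J_0\gamma(1+\varepsilon)\ge2k+2$. By successive conditioning and a union bound, except with probability $(\Lambda+\Lambda^{J_0})N^{-2}$, every net point has the following two properties:

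- no index is $\Theta$-bad;
- there are no $J_0$ indices that are $(1+\varepsilon)$-bad and have mutual distances at least $m+1$.

From now on assume (6), (7) and these two properties. The total excluded probability is at most $e^{-A^2/4}$.

*Step 3: one block of scales.* If $j$ is not $\theta$-bad, then
$$N_j\ge e^\lambda\ \text{ and }\ N_{j+1}\ge e^{-Q}N_{j-1}\quad\Longrightarrow\quad N_{j+m}\ge\rho^{k\theta}N_j.\tag{8}$$
Indeed, (6) gives $N_j\le|I_j|\le N_{j-1}$. Each index counted by $N_{j+1}$ belongs to $I_j$ and satisfies $|Y_i^{j+m+1}-x|\le s_j$. There are at least $e^{-Q}|I_j|$ such indices. Since $j$ is not $\theta$-bad, at least $\rho^{k\theta}|I_j|$ indices satisfy $|Y_i^{j+m+1}-x|\le\rho s_j/2$. By (6), all of them are counted by $N_{j+m}$.

*Step 4: iteration.* Put $m_1=\lceil\Lambda^{2/3}\rceil$, $m_2=m-m_1$ and $J=\lfloor(1-3\varepsilon)\Lambda/(kL)\rfloor$. We pass through $l=m,\ m+m_2,\ \dots,\ m+Jm_2$ in $J$ stages. All these indices are less than $\Lambda$.

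Suppose that $N_l\ge e^\lambda$. Some $j$ with $l-m_1<j<l$ satisfies $N_{j+1}\ge e^{-Q}N_{j-1}$, since otherwise $N_{l-m_1}\ge e^{Q\lfloor m_1/2\rfloor}>N$. For this $j$, (8) gives
$$N_{l+m_2}\ge N_{j+m}\ge\rho^{k\theta}N_l.$$
Here $\theta=\Theta$ if $j$ is $(1+\varepsilon)$-bad, and $\theta=1+\varepsilon$ otherwise.

The indices $j$ used at two stages of the same parity differ by at least $2m_2-m_1\ge m+1$. Hence fewer than $2J_0$ stages use $\theta=\Theta$. By (7), every count that we reach satisfies
$$\ln N_l\ge\Lambda-\lambda-(1+\varepsilon)kLJ-2J_0\Theta kL\ge(\varepsilon+3\varepsilon^2-o(1))\Lambda\ge\lambda.$$
The iteration therefore runs through all $J$ stages.

Every net point is thus within $r_{m+Jm_2}=N^{-(1-3\varepsilon)/k+o(1)}$ of a value. Adding the mesh $1/N$ completes the proof. $\square$

A family of large width need not contain many separated points. When it does not, some small ball carries a fixed share of the width, and rescaling that ball increases the width. This alternative is familiar from the theory of majorizing measures (Talagrand, 1987). We use it to remove the separation assumption.

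**Theorem 2.** Fix $k$ and $\delta\in(0,1)$. There is $W_0$ such that the following holds for all $W\ge W_0$. If a family has $w(I)\ge W$ and $|a_i|\le W^{3/4}$, then with probability at least $1-e^{-W/4}$,
$$\sup_{|x|\le1}\ \min_i|Y_i-x|\le\exp\Big(-\frac{(1-\delta)W^2}{2k}\Big).$$

*Proof.* For families of size at most $n$, the statement is vacuous when $W>\sqrt{2\ln n}$. It therefore suffices to deduce the statement for $W$ from the statement for $2W$, within this class of families and with $W_0$ independent of $n$.

Put $\varepsilon=\delta/6$, $\eta=\varepsilon/8$ and $t=\sqrt W$. Implied constants depend only on $k$ and $\delta$. Write $\Gamma=(\Gamma_1+\Gamma_2)/\sqrt2$ with independent standard Gaussian matrices.

We first use $\Gamma_1$ to reduce the offsets. Partition them into $O(W^{k/4})$ cells of diameter at most $t$. By (1), the indices of some cell form a set $I_1$ of width $w_1\ge W-t$. Let $a$ be one of its offsets. Choose a unit vector $e$ and $\varphi\in(0,\pi/2]$ with $(w_1\cos\varphi)e=-\sqrt2a$. Then
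$$w_1\sin\varphi\ge w_1-2|a|^2/w_1\ge W-4t.$$
Apply Lemma 5 to $I_1$ and $\Gamma_1$, and use the concentration of the maximum around $w_1$. Except with probability $O(e^{-W/2})$, we obtain a set $I_2$, determined by $\Gamma_1$, such that
$$w(I_2)\ge W-8t,\qquad\sqrt2\,Y_i=a_i'+\Gamma_2v_i,\qquad|a_i'|=O(t)\quad(i\in I_2),$$
where $a_i'=\sqrt2a_i+\Gamma_1v_i$.

Condition on $\Gamma_1$. It remains to cover the ball $|x|\le2$ with the values $a_i'+\Gamma_2v_i$. Let $N=\lceil\exp\{(1-\varepsilon)^2W^2/2\}\rceil$.

*Case 1: $I_2$ contains a $2\eta$-separated subfamily of size $N$.* Theorem 1 applies, because $(\ln N)^{1/3}$ is of order $W^{2/3}$ and so exceeds the offsets. Except with probability $e^{-W/2}$, it gives the distance
$$N^{-(1-4\varepsilon)/k}\le\exp\{-(1-\delta)W^2/(2k)\}.$$

*Case 2: there is no such subfamily.* Then at most $N-1$ balls of radius $2\eta$, centered at points $v_i$, cover the vectors of $I_2$. By (1), one of them, with center $v_0$, has width at least
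$$W-8t-(1-\varepsilon)W\ge4\eta W.$$
The vectors $(v_i-v_0)/(2\eta)$ from this ball have norm at most one and width at least $2W$.

Cover the ball $|x|\le t+\sqrt k+2$ with $O(t^k)$ balls of radius $2\eta$. For each center $x_0$, apply the statement for $2W$ to the rescaled vectors with offsets $(a_i'-x_0)/(2\eta)$. These offsets have norm $O(t)\le(2W)^{3/4}$. Except with probability $O(t^ke^{-W/2})$, the points $a_i'+\Gamma_2(v_i-v_0)$ cover the ball $|x|\le t+\sqrt k+2$ to the required accuracy. Also $|\Gamma_2v_0|\le t+\sqrt k$ except with probability $e^{-W/2}$. After translation by $\Gamma_2v_0$, the ball $|x|\le2$ is covered.

In both cases the total failure probability is $O(W^{k/2}e^{-W/2})\le e^{-W/4}$. $\square$

## 5. Spacing Analysis

We can now prove the main result.

**Theorem 3.** For each $\delta\in(0,1)$ there are $C,c>0$ with the following property. Let $(X_1,\dots,X_n)$ be any centered Gaussian vector with variances at most one, and let $s\ge1$. With probability at least $1-C\exp(-cs^{2/3})$,
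$$\min_i|X_i-x|\le\frac1{X^*}\exp\Big(-\frac{(1-\delta)(X^{*2}-x^2)}2\Big)\tag{9}$$
simultaneously for all $x\in[0,X^*]$ with $X^{*2}-x^2\ge s^2$.

*Proof.* By increasing $C$, we may assume that $s$ is large. If $w<s/2$, then $X^*<s$ except with probability $e^{-s^2/8}$, and no $x$ qualifies. So let $w\ge s/2$. Then $X^*\le2w$ except with probability $e^{-s^2/8}$.

Write a qualifying level as $x=X^*\cos\varphi$ with $0\le\varphi\le\pi/2$. Since $s\le X^*\sin\varphi\le2w\varphi$, the integer $j=\lfloor w\varphi\rfloor$ lies in $[s/2-1,\pi w/2]$. Fix an integer $j$ in this range, and put
$$\varphi_j=\frac jw,\qquad t=j^{1/3},\qquad\psi=\frac{j^{2/3}}w,\qquad W=w\sin\varphi_j-4t.$$
Then $j/2\le W\le j$ and $\psi=O(j^{-1/3})$.

Write $g=g_1\cos\psi+g_2\sin\psi$ with independent standard Gaussian vectors. Apply Lemma 5 to $g_1$ with $k=1$ and angle $\varphi_j$. Together with concentration and (2), it shows that, except with probability $O(e^{-t^2/2})$,
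$$w(I')\ge W,\qquad|F(g_1)-w|\le t,\qquad|X^*-w|\le t,\qquad|X^*-F(g_1)|\le t\psi.$$
The first two conditions depend only on $g_1$.

Let $x_0=F(g_1)\cos\varphi_j$. For $i\in I'$,
$$\frac{X_i-x_0}{\sin\psi}=a_i+\langle g_2,v_i\rangle,\qquad|a_i|\le\frac{2t\varphi_j+(w+t)\psi^2/2}{\sin\psi}=O(j^{2/3}),$$
where $a_i$ is determined by $g_1$. Every level with $\lfloor w\varphi\rfloor=j$ satisfies
$$|x-x_0|\le X^*|\cos\varphi-\cos\varphi_j|+t\psi\le\frac{2(j+1)}w+t\psi=O(j^{1/3})\sin\psi.$$

Conditionally on $g_1$, apply Theorem 2 with $\delta/2$ to $O(j^{1/3})$ unit intervals that cover the possible values of $(x-x_0)/\sin\psi$. After recentering at any of these intervals, the offsets are still $O(j^{2/3})\le W^{3/4}$. Except with probability $O(j^{1/3}e^{-j/8})$, all levels with $\lfloor w\varphi\rfloor=j$ satisfy
$$\min_i|X_i-x|\le\psi\exp\{-(1-\delta/2)W^2/2\}.$$
Moreover, $\psi\le2j^{2/3}/X^*$ and
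$$(X^{*2}-x^2)^{1/2}=X^*\sin\varphi\le(w+t)(\sin\varphi_j+1/w)\le W+7t.$$
Since $W\ge j/2$ and $j$ is large, these bounds imply (9). Summing the failure probabilities over $j\ge s/2-1$ proves the theorem. $\square$

The result takes a simple form for p-values. Suppose that all variances equal one. Let $\bar\Phi=1-\Phi$ and $p_i=2\bar\Phi(|X_i|)$. Denote the ordered p-values by $p_{(1)}\le\dots\le p_{(n)}$, and set $p_{(0)}=0$ and $p_{(n+1)}=1$. Write $V^*=\max_i|X_i|$ and $\bar w=\mathbb EV^*$.

**Theorem 4.** For all $\delta,\alpha\in(0,1)$ there is $C_{\delta,\alpha}\ge1$ such that, for every $n$ and every correlation matrix,
$$\Pr\Big(p_{(r+1)}-p_{(r)}\le C_{\delta,\alpha}\,p_{(1)}^{1-\delta}p_{(r)}^{\delta}\ \text{ for all }1\le r\le n\Big)\ge1-\alpha.\tag{10}$$
Consequently, along any sequence of correlation matrices with $\bar w\to\infty$,
$$\frac1{\bar w^2}\ln\max_{0\le r\le n}\big(p_{(r+1)}-p_{(r)}\big)\xrightarrow{\ \Pr\ }-\frac12.\tag{11}$$

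*Proof.* Apply Theorem 3 to $(X,-X)$, with $s$ chosen so that the failure probability is at most $\alpha$. Let $y\le z$ be consecutive among $0,|X_1|,\dots,|X_n|$, and let $x=(y+z)/2$. If $V^{*2}-x^2\ge s^2$, use (9) at $x$. Otherwise, use $(z-y)/2\le V^*-x\le s^2/V^*$. In both cases,
$$z-y\le\frac{2s^2}{V^*}\min\Big\{1,\ \exp\Big(\frac{s^2-(1-\delta)(V^{*2}-z^2)}2\Big)\Big\}.\tag{12}$$
In particular, $z^2-y^2\le4s^2$. Therefore
$$2\bar\Phi(y)-2\bar\Phi(z)\le(z-y)e^{-y^2/2}\le2s^2e^{5s^2/2}\Big(\frac{e^{-V^{*2}/2}}{V^*}\Big)^{1-\delta}\Big(\frac{e^{-z^2/2}}{V^*}\Big)^{\delta}.$$
If $V^*\ge1$, the Mills ratio bound gives $e^{-u^2/2}/V^*\le C\bar\Phi(u)$ for $0\le u\le V^*$, and (10) follows. If $V^*<1$, then $p_{(1)}>0.3$ and the required inequalities are trivial.

On the event in (10), the maximum in (11) lies between $p_{(1)}$ and $C_{\delta,\alpha}p_{(1)}^{1-\delta}$. By concentration, $\bar w^{-2}\ln p_{(1)}\to-1/2$ in probability. Since $\delta$ and $\alpha$ are arbitrary, (11) follows. $\square$

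**Remark 1.** Neither (9) nor (10) holds with $\delta=0$. For white noise, $p_{(1)}$ and $e^{-X^{*2}/2}/X^*$ are of order $1/n$ in probability, while the largest central spacing is of order $(\ln n)/n$.

We next consider $k$ independent copies of the noise, that is, the points $\mathbf X_i=\Gamma v_i\in\mathbb R^k$. As before, $w$ is the expected maximum of one channel. The Gaussian form of Dvoretzky's theorem says that the convex hull of these points is close to the ball of radius $w$ when $w$ is large (Gordon, 1985). We show that the points themselves fill this ball.

**Theorem 5.** Fix $k\ge1$.

(a) Let $\delta\in(0,1)$ and $w\ge w_0(k,\delta)$. With probability at least $1-\exp(-w^{2/3}/4)$,
$$\min_i|\mathbf X_i-x|\le\exp\Big(-\frac{(1-\delta)(w^2-|x|^2)}{2k}\Big)\quad\text{for all }|x|\le(1-\delta)w.$$

(b) Suppose that $n\to\infty$ and $w^2\sim2\ln n$, as for white noise. Fix $u\in[0,1)$, let $x_0$ be deterministic with $|x_0|=uw$, and put $R=\sup_{|x-x_0|\le1}\min_i|\mathbf X_i-x|$. Then
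$$w^{-2}\ln R\xrightarrow{\ \Pr\ }-\frac{1-u^2}{2k}.$$

*Proof.* (a) Put $t=w^{1/3}$ and $\sin\psi=w^{-1/3}$, and write $\Gamma=\Gamma_1\cos\psi+\Gamma_2\sin\psi$. Fix a point $x_0=(w\cos\varphi)e$ with $|e|=1$ and $|x_0|\le(1-\delta)w$.

Apply Lemma 5 and concentration to $\Gamma_1$. Except with probability $O(e^{-t^2/2})$, they give a set $I'$ of width at least $W=(w^2-|x_0|^2)^{1/2}-4t$ on which $|\Gamma_1v_i-x_0|=O(t)$. For $i\in I'$,
$$\frac{\mathbf X_i-x_0}{\sin\psi}=a_i+\Gamma_2v_i,\qquad|a_i|=O(t/\psi+w\psi)=O(w^{2/3})\le W^{3/4}.$$
For $|x-x_0|\le\sin\psi$ we have $W^2=(1+o(1))(w^2-|x|^2)$, uniformly in $x_0$. Theorem 2 with $\delta/2$, applied conditionally on $\Gamma_1$, gives the claim for these $x$. A union bound over $O(w^{4k/3})$ centers $x_0$ proves (a).

(b) The upper bound follows from (a). Let $U$ be the number of points $\mathbf X_i$ within distance two of $x_0$. By concentration of $|\mathbf X_i|$,
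$$\mathbb EU\le n\exp\{-(uw-2-\sqrt k)_+^2/2\}=\exp\{(1-u^2+o(1))w^2/2\}.$$
If $R\le1$, the balls of radius $R$ around these points cover a unit ball, so $UR^k\ge1$. Markov's inequality for $U$ gives the lower bound. $\square$

## 6. Consequences for Model Order Selection

Consider statistics $V_1,\dots,V_M$ with $M=n+\nu$ and $n\ge2$. A fixed unknown set of $n$ of them are the noise components $|X_i|$, with unit variances and arbitrary correlations. The other $\nu$ statistics are signal components. The family-wise error rate (FWER) is the probability of selecting at least one noise component.

**Corollary 1.** Let $G^*$ be the largest spacing of $0,|X_1|,\dots,|X_n|$. There are absolute constants $C,c>0$ such that
$$\Pr(\bar wG^*>u)\le C\exp(-cu^{1/3})\quad\text{for all }u>0.$$
Consider DSDT with $K$ independent dithers, step $\Delta\mathcal T$ and top threshold $\mathcal T_{\max}$. For arbitrary deterministic shifts and any floor threshold not exceeding $\mathcal T_{\max}$,
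$$\mathrm{FWER}\le C_K(\bar w\,\Delta\mathcal T)^{-K}+\Pr(V^*\ge\mathcal T_{\max}).$$

*Proof.* We may assume $u\ge4$. By (12) with $\delta=1/2$ and $s=\sqrt u/2$, we have $\Pr(V^*G^*>u/2)\le C\exp(-cu^{1/3})$. If $\bar wG^*>u$ but $V^*G^*\le u/2$, then $V^*<\bar w/2$. Since $G^*\le V^*$, this is possible only when $u<\bar w^2/2$, and it then has probability at most $e^{-\bar w^2/8}\le e^{-u/4}$.

For any joint noise law, Theorem 5 of Kharin (2026) bounds the FWER by $\mathbb E[(G/\Delta\mathcal T)^K]+\Pr(V^*\ge\mathcal T_{\max})$, where $G\le G^*$ is the top noise gap. Integrating the tail bound completes the proof. $\square$

Thus $1/\bar w$ replaces the extreme value scale sequence in Kharin's convergence rate, whether or not a limit law exists.

Theorem 4 also turns any observed spacing into a threshold. Here the signal components may be arbitrary nonnegative random variables, possibly tied. Let $P_i=2\bar\Phi(V_i)$, $P_{(0)}=0$ and $P_{(M+1)}=1$. Given $\alpha\in(0,1)$ and $\beta>0$, put $\delta=\beta/(1+\beta)$ and $c_0=C_{\delta,\alpha}^{-1-\beta}$. Select the components with $P_i<\hat\tau$, where
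$$\hat\tau=c_0\max_{0\le r\le M}\frac{(P_{(r+1)}-P_{(r)})^{1+\beta}}{P_{(r+1)}^{\beta}}.$$

**Corollary 2.** This rule has the following properties.

(a) Its FWER is at most $\alpha$.

(b) It selects every component with $V_i^2>V^{*2}+2(1+\beta)\ln(\nu+1)+2\ln(1/c_0)$.

(c) If all signal components satisfy $V_i^2>V^{*2}+2\ln(2^{1+\beta}/c_0)$, it selects all of them.

*Proof.* (a) Each observed spacing lies inside a noise spacing $[p_{(j)},p_{(j+1)}]$. If $j=0$, its term in the maximum is at most $p_{(1)}$. If $j\ge1$, then on the event in (10) its length is at most $C_{\delta,\alpha}p_{(1)}^{1-\delta}P_{(r+1)}^\delta$, so its term is at most $p_{(1)}/c_0$. Hence $\hat\tau\le p_{(1)}$ on that event.

(b) The signal components cut $[0,p_{(1)}]$ into at most $\nu+1$ spacings, so $\hat\tau\ge c_0p_{(1)}(\nu+1)^{-1-\beta}$. Now use $\bar\Phi(y)/\bar\Phi(x)\le e^{-(y^2-x^2)/2}$ for $y\ge x\ge0$.

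(c) All signal p-values are below $c_02^{-1-\beta}p_{(1)}\le p_{(1)}/2$. A spacing ending at $p_{(1)}$ therefore has length at least $p_{(1)}/2$, and $\hat\tau\ge c_02^{-1-\beta}p_{(1)}$. $\square$

Any threshold rule that recovers the signal set needs all signal components to exceed the realized noise maximum $V^*$. Part (c) asks for an additional margin of only $O(1/V^*)$.

## 7. Extensions and Generalizations

1. If the variances are at most $\sigma^2$, Theorems 3 and 5 apply to $X/\sigma$.

2. Give independent standard normal weights to the elements of a finite set, and let $\mathcal F$ be any collection of subsets of size at most $b$. The subset sums divided by $\sqrt b$ satisfy the hypotheses of Theorem 3. For Gaussian weights, this extends the exponential density found by Lueker (1998) to arbitrary constraints on the subsets. The exponent in the bound depends only on $b$, the target value and the optimum over $\mathcal F$.

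3. Consider the $b!$ assignments in a $b\times b$ standard Gaussian matrix. The greedy assignment and (1) show that $w^2\sim2\ln b!$. By Theorem 5(b), for fixed $u\in[0,1)$, the largest gap between the normalized assignment values in $[uw-1,uw+1]$ is $(b!)^{-(1-u^2)+o_{\Pr}(1)}$.

## 8. Conclusion

At the level of exponents, the values of any centered Gaussian noise with variances at most one are at least as dense as those of white noise with the same maximum. This holds at all levels up to a distance $O(1/X^*)$ from the maximum, with constants independent of the dimension and the covariance. The value clustering on which gap-based order selection relies is therefore present in all such noise whose expected maximum is large. Our results are limited to Gaussian noise, and their constants are not suitable for numerical calibration. We have not determined the smallest correction that can replace the factor $(p_{(r)}/p_{(1)})^\delta$ in (10); white noise shows that at least a logarithmic one is needed.
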